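# The weighted angle distance at the critical weight

Claude

*Autonomous unpublished manuscript*

**Abstract.** Molnar's metric $d_\rho$ on strings sums the angles between $k$-gram count vectors with weights $\rho^k$. We determine $d_1$ up to an absolute constant factor for every pair of strings. It follows that two strings of maximum length $N$ at distance below $\ln N-O(1)$ differ only in the copy number of one tandem repeat, and this threshold is sharp. On grammar-compressed strings we show that $d_1$ is #P-hard to compute but has a near-linear-time randomized approximation scheme, while at every other rational weight any number of significant bits can be found in polynomial time.

## 1. Introduction

What does the weighted angle distance measure when no scale is discounted? Molnar [12] defines
$$d_\rho(S,T)=\sum_{k\ge1}\rho^k\,\theta_k(S,T),$$
where $\theta_k(S,T)$ is the angle between the $k$-gram count vectors of $S$ and $T$. This is a metric for every $\rho>0$. The stability estimates in [12], however, require $\rho<1$ and diverge as $\rho\to1$.

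At the critical weight $\rho=1$ the metric behaves in an unexpected way. For example,
$$d_1\big((ab)^n,(ab)^nab\big)=O(1),\qquad d_1\big((ab)^n,(ab)^na\big)=\ln n+O(1).$$
Appending two letters costs a bounded amount, while appending only the first of them costs an unbounded amount. We show that this is a general law: tandem repetition is the only way for two long strings to be close in $d_1$.

The strings above are written far more briefly than their length, so it is also natural to ask whether the distance can be evaluated from such descriptions. Here too the weight $\rho=1$ is exceptional.

### Contributions

Write $N=\max(|S|,|T|)$.

- **A formula for $d_1$.** For all $S\ne T$,
$$d_1(S,T)\asymp\sqrt{eh}+\sqrt{\kappa}\,\ln(N/h)$$
with absolute constants (Theorem 2.4). The integers $e$ and $h$ are read off from the longest common substring and the longest repeated substring. The integer $\kappa$ compares the ends of a shared periodic core.

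- **Close strings are stutters.** If $d_1(S,T)<\ln N-C$, then $S$ and $T$ differ only in the copy number of one tandem repeat. Conversely, the cost of adding a given number of copies is bounded independently of how many are already present (Theorem 2.6).

- **Hardness at exactly one weight.** For strings given by grammars, computing $d_1$ to within $\pm1$ is #P-hard, even if $S$ is binary and $T$ is unary (Theorem 5.1). For each rational $\rho\neq1$, the leading $b$ bits of $d_\rho$ can be computed in polynomial time (Theorem 4.4).

- **Approximation from few scales.** A random sample of $O(\varepsilon^{-2}\log^2N)$ scales, drawn from a distribution depending only on $N$, estimates $d_1$ within a factor $1\pm\varepsilon$. This gives an approximation scheme that is near-linear in the grammar size (Theorem 4.5).

### Organization

Section 2 defines the parameters and states the two geometric theorems. Section 3 discusses earlier work. Section 4 gives the algorithms and Section 5 the hardness proof. Section 6 lists some remaining questions, and Section 7 proves the geometric theorems.

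## 2. Preliminaries and Definitions

We follow the notation of [12]. For a string $S$ over a finite alphabet $\Sigma$, the vector $[S]_k\in\mathbb R^{\Sigma^k}$ records the multiplicity of each $k$-gram in $S$. The angle between $[S]_k$ and $[T]_k$ is $\theta_k(S,T)\in[0,\pi/2]$. It is $0$ if both vectors vanish and $\pi/2$ if exactly one does. Each $\theta_k$ is a pseudometric.

We write $S[i..j]$ for the substring in positions $i$ through $j$. A *window* at scale $k$ is an occurrence of a $k$-gram. Constants in $O(\cdot)$ and $\asymp$ are absolute unless stated otherwise. In particular, they do not depend on $\Sigma$.

We use three standard facts about periods.

- A string of length at least $p+q$ with periods $p$ and $q$ has period $\gcd(p,q)$ (Fine and Wilf [4]).
- If a string has period $q$, and a substring of length at least $q$ has a period $p$ dividing $q$, then the whole string has period $p$.
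- The rotations of a primitive string (one that is not a proper power) are distinct and primitive.

**Definition 2.1.** Let $S\ne T$ and $N=\max(|S|,|T|)$. Let $\ell$ be the length of a longest common substring of $S$ and $T$. Let $r$ be the greatest length of a string that occurs twice in $S$ or twice in $T$, overlaps allowed. Set
$$e=N-\ell,\qquad h=N-\min(\ell,r).$$

Thus $1\le e\le h\le N$. When $h$ is small, the two strings share a periodic core.

**Lemma 2.2.** *If $N\ge11h$, then $S$ and $T$ have a common substring $W$ of length at least $N-2h$ whose least period $p$ is at most $h$.*

*Proof.* One of the strings has two occurrences of a string of length $r\ge N-h$. They are at most $h$ apart, so their union has a period at most $h$ and omits at most $h$ letters. Intersect this union with an occurrence of a longest common substring. ∎

Extend the occurrences of $W$ in $S$ and $T$ as far as the period $p$ allows. This gives factorizations
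$$S=P_1\,Y\,P_2,\qquad T=P_1'\,Y'\,P_2',\qquad |P_1P_2|,\ |P_1'P_2'|\le 2h. \tag{1}$$
We call $Y,Y'$ the *cores* and the other four factors the *flanks*. Any two choices of $W$ overlap in at least $N-4h\ge2h$ letters in each string. Hence $p$ and (1) do not depend on the choice.

Let $z$ be the two-sided $p$-periodic sequence extending $W$, and write $Y=z[y_1..y_2]$ and $Y'=z[y_1'..y_2']$. Any $p$ consecutive letters of $z$ determine their position modulo $p$.

**Definition 2.3.** Suppose $N\ge11h$. Let $\delta_i\in\{0,\dots,p-1\}$ be the residue of $y_i'-y_i$ modulo $p$. If $\delta_1=0$, let $c_1$ be the length of the longest common suffix of $P_1$ and $P_1'$, and otherwise let $c_1=0$. Define $c_2$ in the same way from $\delta_2$ and the longest common prefix of $P_2$ and $P_2'$. Set
$$f=|P_1|+|P_1'|-2c_1+|P_2|+|P_2'|-2c_2,\qquad \kappa=pf+\delta_1(p-\delta_1)+\delta_2(p-\delta_2).$$
If $N<11h$, set $\kappa=0$.

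So $f$ counts unmatched flank letters, and $\delta_1,\delta_2$ measure how far the ends of the two cores are out of phase.

**Theorem 2.4.** *For all strings $S\ne T$,*
$$d_1(S,T)\asymp\sqrt{eh}+\sqrt\kappa\,\ln(N/h).$$
*More precisely, $d_1(S,T)\ge\frac12\sqrt{eh}$ and*
$$d_1(S,T)=\lambda\ln(N/h)+O(\sqrt{eh}),$$
*where $\sqrt{\kappa/2}\le\lambda\le\sqrt\kappa$, and $\lambda\ge1$ whenever $\kappa\ne0$.*

**Definition 2.5.** Two strings form a *stutter pair of size $w$* if they can be written as $U_1Q^iU_2$ and $U_1Q^jU_2$, with $Q$ nonempty, $i>j\ge1$, and $w=|U_1U_2|+(i-j)|Q|$.

**Theorem 2.6.** *There is an absolute constant $C$ such that the following hold.*

1. *Every stutter pair of size $w$ has $d_1(S,T)\le Cw$.*
2. *If $S\ne T$ and $d_1(S,T)<\ln N-C$, then $S,T$ form a stutter pair of size at most $12\,d_1(S,T)^2$.*

Both theorems are proved in Section 7.

**Example 2.7.** For long strings, Theorem 2.4 gives the following values.

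| $S$ | $T$ | $e$ | $h$ | $\kappa$ | $d_1(S,T)$ |
|---|---|---|---|---|---|
| $(ab)^{n+1}$ | $(ab)^n$ | $2$ | $2$ | $0$ | $\asymp1$ |
| $(ab)^na$ | $(ab)^n$ | $1$ | $2$ | $1$ | $\ln N+O(1)$ |
| $a^nb$ | $a^n$ | $1$ | $2$ | $1$ | $\ln N+O(1)$ |
| no repeat longer than $N/2$ | $S$ without its last letter | $1$ | $\ge N/2$ | $0$ | $\asymp\sqrt N$ |
| $a^nba^n$ | $a^{2n+1}$ | $n+1$ | $n+1$ | $0$ | $\asymp N$ |

The third row is not a stutter pair, so the threshold in Theorem 2.6 is sharp up to the value of $C$.

**Remark 2.8.** We have $\theta_k=\pi/2$ for $\ell<k\le N$, and the Levenshtein distance is at most $2e$. Hence $d_1$ is at least $\pi/4$ times the Levenshtein distance. At the critical weight, then, stutters receive no real discount. They stand out because every other change is expensive.

## 3. Related Work

### 3.1. The weighted angle distance

Molnar [12] proves that $d_\rho$ is a metric, computes it in linear time on uncompressed strings, and notes that it is uniformly discrete for $\rho\ge1$. The edit and stutter bounds there (Theorems 7.3 and 7.4), the completion, and the isometry theorem all concern $\rho<1$. The weight $\rho=1$ does appear in the experiments, with the sum truncated at $k=60$, and it gives the best normalized mutual information on the UCSC tandem-repeat benchmark. We study the full sum.

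### 3.2. Common and repeated substrings

The parameter $e$ is within a factor of two of the distance $|S|+|T|-2\ell$ studied by Choffrut and Pighizzini [2]. The length of a string minus that of its longest repeat is the maximum of its subword complexity; see de Luca [3]. The term $\sqrt{eh}$ combines these two familiar quantities. For strings of equal length, the vanishing of $\theta_1,\dots,\theta_k$ is the $k$-abelian equivalence of Karhumäki, Saarela and Zamboni [7], and the equal-length case of Lemma 4.3 is standard in that setting.

### 3.3. Compressed strings

Goto, Bannai, Inenaga and Takeda [5] compute $k$-gram frequencies and the inner product $[S]_k\cdot[T]_k$ in time $O(kg)$ from grammars of size $g$; see also Bille, Cording and Gørtz [1]. We need scales that are exponential in $g$. We reach them through the compressed suffix array of Kempa and Kociumaka [9] and their bound on Burrows–Wheeler runs [8]. The resulting Lemma 4.2 is only a tool, and we claim no novelty for it.

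Longest common substrings and longest repeats of compressed strings are computable in polynomial time [11, 6], whereas Hamming distance is #P-complete (Lifshits [10]). Our hardness proof borrows two classical devices: the encoding of Boolean assignments by residues modulo primes, due to Stockmeyer and Meyer [14], and counting by interpolation, due to Valiant [15].

### 3.4. Summary

We know of no earlier two-sided estimate for $d_1$, no converse to the stutter bound of [12], and no result on the complexity of $d_\rho$ for compressed inputs.

## 4. Computation

A *straight-line program* (SLP) is a grammar in Chomsky normal form that generates exactly one string. In this section $S$ and $T$ are given by SLPs with $g$ rules in total, so $\log_2N\le g$. We assume $N\ge2$, and $\tilde O(\cdot)$ hides powers of $\log N$.

### 4.1. Evaluating one scale

For a string $U$, let $\mathrm{SA}[j]$ be the starting position of its $j$th smallest suffix. Let $\mathrm{BWT}[j]=U[\mathrm{SA}[j]-1]$, with positions read cyclically.

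**Fact 4.1** ([9, Theorems 1.1, 5.24, 5.25 and Proposition 2.3], [8, Theorem 3.2]). *Let $U$ have length $n$ and end in a unique smallest letter. From an LZ77-like parsing of $U$ with $t$ phrases one can build, deterministically and in time $O(t\operatorname{polylog}n)$, a structure that returns any of the following in time $O(\operatorname{polylog}n)$: a letter of $U$, an entry of $\mathrm{SA}$ or $\mathrm{SA}^{-1}$, or the length of the longest common prefix of two suffixes. Moreover, $\mathrm{BWT}$ has $O(t\log^2n)$ runs of equal letters.*

An SLP with $g$ rules yields such a parsing with $O(g)$ phrases [13].

**Lemma 4.2.** *Given $k$, the integers $\|[S]_k\|^2$, $\|[T]_k\|^2$ and $[S]_k\cdot[T]_k$ can be computed in time $\tilde O(g)$.*

*Proof.* It suffices to compute $\|[U]_k\|^2$ for a string $U$ that begins and ends with unique sentinels. Indeed, we can apply this to $S$, $T$ and $S\#T$ with sentinels added, subtract the number of windows containing a new symbol, and polarize. The case $k=1$ is immediate from the SLP, so let $k\ge2$.

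For a substring $V$, let $\operatorname{occ}(V)$ be its set of starting positions, and let $\iota(V)$ be the one with the smallest suffix. From any occurrence of $V$, binary search in $\mathrm{SA}$ finds $|\operatorname{occ}(V)|$ and $\iota(V)$ in time $\tilde O(1)$.

For $k$-grams write $V\to V'$ if $\operatorname{occ}(V')=\operatorname{occ}(V)+1$. In that case $\iota(V')=\iota(V)+1$, because the suffixes starting in $\operatorname{occ}(V)$ share their first letter. The $k$-grams therefore split into chains of constant multiplicity, and
$$\|[U]_k\|^2=\sum_{V\text{ last in its chain}}|\operatorname{occ}(V)|^2(\iota(V)+1)-\sum_{V\text{ first in its chain}}|\operatorname{occ}(V)|^2\,\iota(V).$$
Two adjacent windows are linked exactly when both have the same multiplicity as the $(k+1)$-gram they span. So we can test whether a window is first or last, and we can discard duplicates using $\iota$. It remains to list $\tilde O(g)$ windows that include every first and every last $k$-gram.

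Put $\mathrm{LF}(j)=\mathrm{SA}^{-1}[\mathrm{SA}[j]-1]$. Ranks $j<j'$ lie in one run of $\mathrm{BWT}$ exactly when $\mathrm{BWT}[j]=\mathrm{BWT}[j']$ and $\mathrm{LF}(j')-\mathrm{LF}(j)=j'-j$. Binary search thus finds all runs in time $\tilde O(g)$. Mark the position $\mathrm{SA}[j]$ whenever $j$ is an end of a run.

Suppose a string $X$ is preceded in $U$ by at least two different letters. Then $\mathrm{BWT}$ is nonconstant on the interval of suffixes beginning with $X$. Hence each of those letters precedes an occurrence of $X$ that starts at a marked position. Mark further positions by the same procedure applied to the reversal of $U$, and also mark both ends of $U$.

Let $Xb$ be first in its chain and not a prefix of $U$. If $X$ is followed by two different letters, then some occurrence of $Xb$ has $X$ ending at a mark. Otherwise $X$ is always followed by $b$. It is then preceded by two different letters, since otherwise $aX\to Xb$ for some $a$. So some occurrence of $Xb$ starts at a mark. Last $k$-grams are symmetric. It therefore suffices to list the windows that start or end within distance one of a mark. ∎

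### 4.2. Weights other than 1

For $\rho<1$ we must find the first nonzero angle, which may occur at an exponentially large scale. A single zero says nothing about earlier scales: for $(ab)^n$ and $(ba)^n$, every other angle vanishes. Two consecutive zeros are enough.

**Lemma 4.3.** *If $2\le k\le N$ and $\theta_{k-1}(S,T)=\theta_k(S,T)=0$, then $\theta_j(S,T)=0$ for all $j\le k$.*

*Proof.* Assume $|S|\ge|T|$. Since $\theta_k=0$, we have $k\le|T|$. For $j\in\{k-1,k\}$ we have $[S]_j=t_j[T]_j$, where $t_j=(|S|-j+1)/(|T|-j+1)$.

Let $X$ and $X'$ be the suffixes of length $k-1$ of $S$ and $T$. Deleting the last letter of each gram is a linear map. It sends $[S]_k$ to $[S]_{k-1}-[X]_{k-1}$, and similarly for $T$. Hence
$$(t_k-t_{k-1})[T]_{k-1}=t_k[X']_{k-1}-[X]_{k-1}.$$
The left side is nonnegative, so $X=X'$.

If $|S|=|T|$, repeated deletion of last letters now gives $[S]_j=[T]_j$ for all $j\le k$. If $|S|>|T|$, then $t_k>t_{k-1}$, so $X$ is the only $(k-1)$-gram of either string. Each string has at least two windows of that length, so both are powers of the same letter. ∎

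**Theorem 4.4.** *Fix a positive rational $\rho\ne1$. Given SLPs for $S,T$ and an integer $b\geq 1$, one can deterministically compute an integer $k_0$ and a rational $y$ with*
$$|d_\rho(S,T)-\rho^{k_0}y|\le2^{-b}\,d_\rho(S,T)$$
*in time $g\cdot\operatorname{poly}(b,\log N)$.*

*Proof.* We have $\theta_N=0$ if $S=T$ and $\theta_N=\pi/2$ otherwise, so we can detect equality and assume $S\ne T$.

If $\rho>1$, take $k_0=N$. The last $O_\rho(b)$ terms of the sum give the required accuracy.

If $\rho<1$, let $k_0$ be the least $k$ with $\theta_k\ne0$. Lemmas 4.2 and 4.3 find it by binary search. A nonzero $\sin^2\theta_k$ is a rational number with denominator at most $N^4$, so $\theta_{k_0}\ge N^{-2}$. Hence the $O_\rho(b+\log N)$ terms starting at $k_0$ suffice.

In both cases, Lemma 4.2 lets us evaluate each retained angle to the required relative precision. ∎

### 4.3. Sampling scales at weight 1

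At $\rho=1$ there is no geometric decay, and $d_1$ may be exponentially smaller than the number of terms. The estimates of Section 7 show where to sample.

Let $w_k$ be the largest power of two not exceeding $\min(k,N+1-k)$, and put $Z=\sum_{k=1}^N1/w_k=O(\log N)$.

**Theorem 4.5.** *Choose $k\in\{1,\dots,N\}$ with probability $1/(Zw_k)$, and let $\xi=Zw_k\,\theta_k(S,T)$. Then*
$$\mathbb E\,\xi=d_1(S,T),\qquad \mathbb E\,\xi^2=O(\log^2N)\,d_1(S,T)^2.$$
*Consequently, a randomized algorithm running in time $g\,\varepsilon^{-2}\operatorname{polylog}(N/\varepsilon)$ approximates $d_1(S,T)$ within a factor $1\pm\varepsilon$ with probability at least $3/4$.*

*Proof.* The mean is clear, and we may assume $S\ne T$. We have $\mathbb E\,\xi^2=Z\sum_kw_k\theta_k^2$.

Lemma 7.2 gives $\sum_k\theta_k^2=O(e\log N)$. So the scales with $\min(k,N+1-k)\le6h$ contribute $O(eh\log N)$ to $\sum_k w_k\theta_k^2$. At every other scale Lemma 7.3 applies and gives $\theta_k=O(\sqrt{eh}/m)$, where $m=N+1-k\ge w_k$. These scales also contribute $O(eh\log N)$. Finally, $eh\le4d_1^2$ by Lemma 7.1.

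By Chebyshev's inequality it suffices to average $O(\varepsilon^{-2}\log^2N)$ samples. The distribution is constant on $O(\log N)$ intervals, so it is easy to sample. Each angle is evaluated by Lemma 4.2. ∎

## 5. Hardness

**Theorem 5.1.** *Given SLPs for $S\in\{0,1\}^*$ and $T\in\{0\}^*$, it is #P-hard under polynomial-time Turing reductions to compute a number within $1$ of $d_1(S,T)$.*

Since $d_1\le\pi N/2$, the task in Theorem 4.4 is therefore #P-hard at $\rho=1$.

The idea is that a tandem repeat with period $q$ contributes to $\|[S]_k\|^2$ a term that depends on $k$ modulo $q$. The angle is a nonlinear function of this norm, so its sum over $k$ detects how different congruences interact. We first show that the repeats can be kept from interfering with one another.

**Lemma 5.2.** *Let $Q_0,\dots,Q_t$ be primitive binary strings of lengths $q_i\le q$, no two of which are rotations of each other. Let $Y_i$ be the prefix of $Q_iQ_i\cdots$ of length $n_i$, and suppose $6q+4\le k\le\min_in_i$. Choose letters $a_i,b_i$ so that neither $a_iY_i$ nor $Y_ib_i$ has period $q_i$, and put*
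$$S=a_0Y_0b_0\;a_1Y_1b_1\cdots a_tY_tb_t.$$
*Two distinct windows of length $k$ in $S$ are equal as strings if and only if they lie in the same $Y_i$ at a distance divisible by $q_i$.*

*Proof.* Sufficiency is clear. In any window, the letters outside the $Y_i$ form at most one block, of length at most two. Given two equal windows, delete the offsets occupied by these blocks in either window. An interval of at least $(k-4)/3\ge2q$ offsets remains. On it, the left window lies in some $Y_i$ and the right window in some $Y_{i'}$. By Fine–Wilf and primitivity, $i=i'$ and the distance $D>0$ between the windows is divisible by $q_i$.

If the right window contained $b_i$, the letter $D$ places earlier would lie in $Y_i$ and equal $b_i$. Then $Y_ib_i$ would have period $q_i$, which is excluded. Likewise the left window does not contain $a_i$. So both windows lie in $Y_i$. ∎

Take $Q_0=0$. For $k$ as in the lemma, $0^k$ has multiplicity $m_k=n_0-k+1$. Counting pairs of equal windows gives
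$$E_k(S):=\|[S]_k\|^2-m_k^2=|S|-n_0+2\sum_{i\ge1}\sum_{u\ge1}(n_i-k+1-uq_i)_+, \tag{2}$$
where $x_+=\max(x,0)$. Also $\theta_k(S,0^K)=\arctan(\sqrt{E_k(S)}/m_k)$ for $K\ge k$.

For every $k$, the angle $\theta_k(S,0^K)$ is independent of $K\ge k$, and it equals $\pi/2$ when $K<k\le|S|$. So if all scales in $(K_0,K_1]$ satisfy the lemma, then
$$d_1(S,0^{K_1})-d_1(S,0^{K_0})+\frac\pi2(K_1-K_0)=\sum_{K_0<k\le K_1}\arctan\frac{\sqrt{E_k(S)}}{m_k}. \tag{3}$$

*Proof of Theorem 5.1.* We reduce from counting the independent sets of a graph. This is the same as counting solutions of monotone 2-SAT, and is #P-complete [15].

**Step 1: congruences.** Assign the first odd primes $\varpi_v$ to the vertices $v$, and let $M=\prod_v\varpi_v$. Consider the congruences
$$x\equiv a\pmod{\varpi_v}\quad(2\le a<\varpi_v),\qquad x\equiv1\pmod{\varpi_u\varpi_v}\quad(uv\text{ an edge}).$$
List them as $x\equiv\alpha_c\pmod{p_c}$ for $1\le c\le J$, with $0\le\alpha_c<p_c\le M$. The number $J$ is polynomial in the size of the graph.

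Let $G(x)$ be the number of these congruences that $x$ satisfies. By the Chinese remainder theorem, the residues modulo $M$ with $G(x)=0$ correspond to the independent sets. Their number is $\sum_{x\bmod M}\prod_{u=1}^J(1-G(x)/u)$. It therefore suffices to compute the integers
$$\mu_j=\sum_{x\bmod M}G(x)^j\le MJ^J\qquad(1\le j\le J).$$

**Step 2: strings.** Let $R=C_0MJ^{J+1}$, where $C_0$ is a large absolute integer constant. Let $L\ge R$ be an integer to be chosen below. We define $S_0,\dots,S_J$ as in Lemma 5.2.

Each has $Y_0=0^{2LRM}$. For each congruence $c$, it also has $J$ pairs of repeats with period $2Lp_c$. The motifs are $1^y0^{2Lp_c-y}$, with a different $y\in\{1,\dots,2J^2\}$ for each of the $2J^2$ repeats. Put
$$\nu_c=2L(RM+\alpha_c)-1.$$
In $S_i$, the first $i$ pairs belonging to $c$ have lengths $\nu_c+L$ and $\nu_c-L$. The remaining pairs have both lengths equal to $\nu_c$. All the $S_i$ have the same length, and they have SLPs of size polynomial in $J$ and $\log(LRM)$.

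We use the $2LM$ consecutive scales
$$k=2Lx+s,\qquad 7M\le x<8M,\quad -L<s\le L.$$
They satisfy Lemma 5.2 with $q=2LM$. Observe that
$$(v+L)_+-2v_++(v-L)_+=(L-|v|)_+ .$$
In (2) we apply this with $v=\nu_c-k+1-2Lp_cu=2L(RM+\alpha_c-up_c-x)-s$. The right side is $L-|s|$ if the expression in parentheses vanishes, and is zero otherwise. That expression vanishes for some $u\ge1$ exactly when $x\equiv\alpha_c\pmod{p_c}$. Hence
$$E_k(S_i)=E_k(S_0)+i\gamma_k,\qquad\gamma_k=2(L-|s|)\,G(x). \tag{4}$$

Each repeat contains $2LRM(1+O(1/R))$ windows. In a repeat of period $2Lp_c$, these are spread as evenly as possible over $2Lp_c$ distinct $k$-grams. Only $O(J^2LM)$ windows lie in no repeat. Put
$$H=4JR^2M^2\sum_c\frac1{p_c},\qquad\text{so that}\qquad 4J^2R^2M\le H\le4J^2R^2M^2.$$
Then, uniformly in $i$ and $k$,
$$E_k(S_i)=LH\,(1+O(1/R)),\qquad m_k=2LRM\,(1+O(1/R)). \tag{5}$$

**Step 3: moments.** For real $y\in[0,J]$, define
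$$F(y)=\sum_k\frac{\sqrt{E_k(S_0)+y\gamma_k}}{m_k},$$
where the sum runs over our scales. By (5) each summand is $O(J/\sqrt L)$. Replacing all summands by their arctangents thus changes $F$ by $O(MJ^3/\sqrt L)$, which is at most $1$ for large $L$. By (3) and (4), two oracle calls then determine $F(i)$ to within $4$, for each $i=0,\dots,J$.

By the mean value theorem for finite differences, there is $y\in[0,j]$ with
$$\sum_{i=0}^j(-1)^{j-i}\binom jiF(i)=F^{(j)}(y)=\beta_j\sum_k\frac{\gamma_k^j\,(E_k(S_0)+y\gamma_k)^{1/2-j}}{m_k},$$
where $\beta_j=\prod_{u=0}^{j-1}(\frac12-u)$ satisfies $|\beta_j|\ge\frac14$. All terms of the last sum are nonnegative, so we may insert (5) term by term. Moreover,
$$\sum_k\gamma_k^j=\mu_j\,\frac{(2L)^{j+1}}{j+1}\,(1+O(J/L)).$$
We obtain
$$\sum_{i=0}^j(-1)^{j-i}\binom jiF(i)=\sqrt L\,\omega_j\,\mu_j\,(1+O(J/R)),\qquad \omega_j=\frac{2^j\beta_jH^{1/2-j}}{(j+1)RM}. \tag{6}$$

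For $C_0$ large, the error $\mu_j\cdot O(J/R)$ is at most $1/8$. The numbers $\omega_j$ do not depend on $L$. We can therefore choose $L$, with polynomially many bits, so that the arctangent estimate holds and $\sqrt L\,|\omega_j|\ge2^{J+5}$ for all $j$.

The oracle gives the left side of (6) to within $2^{j+2}$. Dividing by $\sqrt L\,\omega_j$ gives $\mu_j$ to within $1/4$, and rounding recovers it exactly. ∎

## 6. Conclusion

At the critical weight, the weighted angle distance is governed by the longest common substring, the longest repeat, and the ends of a shared periodic core. Below the threshold $\ln N-O(1)$ it detects only tandem repetition. Its geometry makes it easy to approximate on compressed strings, although its low-order digits encode a #P-hard count.

Three questions remain. We have not optimized the constants in Theorem 2.4. We do not know whether Theorem 4.5 can be derandomized. Finally, Theorem 4.4 fixes $\rho$, and it would be interesting to describe $d_\rho$ when $\rho$ tends to $1$ as $N$ grows.

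## 7. Appendix: Geometry

Throughout this appendix $S\ne T$ and $|S|=N\ge|T|$. We abbreviate $\theta_k=\theta_k(S,T)$ and write $m=N+1-k$ for the number of windows of $S$ at scale $k$.

### 7.1. The longest scales

**Lemma 7.1.** *We have $\sum_{N-h<k\le N}\theta_k\ge\frac12\sqrt{eh}$.*

*Proof.* The top $e$ angles equal $\pi/2$, which settles the case $h=e$. Otherwise $h=N-r$. We show that $\theta_k\ge\sqrt{e/h}$ whenever $1\le m\le(h+1)/2$. There are at least $h/2$ such scales.

All $m$ windows of $S$ contain $X=S[m..k]$, whose length is $N-2m+2>r$. In particular $k>r$, so $[S]_k$ and $[T]_k$ have entries in $\{0,1\}$. Let $B$ be the number of common $k$-grams. If $B=0$, then $\theta_k=\pi/2$.

Suppose $B\geq 1$. The string $X$ occurs only once in $T$, so all the common windows are matched to $T$ by the same shift. Their union is a common substring of length at least $k+B-1$. Hence $B\le\ell-k+1=m-e$. Since $\|[T]_k\|^2\ge B$, we get
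$$\cos^2\theta_k\le\frac Bm\le1-\frac em.$$
Thus $\theta_k\ge\sin\theta_k\ge\sqrt{e/m}\geq\sqrt{e/h}$. ∎

### 7.2. Edits at the ends

**Lemma 7.2.** *The $j$th largest of $\theta_1,\dots,\theta_N$ is at most $31\sqrt{e/j}$. In particular, any $j$ of these angles sum to at most $62\sqrt{ej}$.*

*Proof.* First let $X'$ be obtained from a string $X$ by deleting a prefix of length at most $e$. We claim that
$$\#\{k:\sin\theta_k(X,X')\ge s\}\le6e/s^2\qquad(0<s\le1). \tag{7}$$
Only scales $k\le|X|$ matter. The vector $\alpha_k=[X]_k-[X']_k$ counts the windows that start in the deleted prefix, and
$$\sin\theta_k(X,X')\le\|\alpha_k\|/\|[X]_k\|.$$
Let $K$ be the largest scale at which two of these windows are equal, with $K=0$ if there is none.

If $k>K$, then $\|\alpha_k\|^2\le e$ and $\|[X]_k\|^2\ge|X|-k+1$. At most $e/s^2$ such scales are counted in (7).

Now suppose $3e\le k\le K$, and let $q$ be the least period of $X[e+1..3e]$. If the windows at positions $i<i'\le e$ are equal, their union has period $i'-i<e$ and contains $X[e+1..3e]$. By Fine–Wilf, $q$ divides $i'-i$, and so the union has period $q$. This has two consequences.

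- Every entry of $\alpha_k$ is at most $\lceil e/q\rceil\le2e/q$, so $\|\alpha_k\|^2\le2e^2/q$.
- Applied at scale $K$, it shows that $X$ has a substring of period $q$ and length greater than $K$. This substring contains at least $K-k+1$ windows, which take at most $q$ values. So $\|[X]_k\|^2\ge(K-k+1)^2/q$.

Therefore $\sin\theta_k(X,X')\le\sqrt2\,e/(K-k+1)$, and at most $\sqrt2\,e/s$ such scales are counted. Adding the scales $k<3e$ proves (7). By reversal, (7) also holds for the deletion of a suffix.

Each of $S$ and $T$ is reduced to a longest common substring by two such deletions. If $\theta_k\ge t>0$, the triangle inequality shows that one of these four deletions has angle at least $t/4$, and hence sine at least $t/(2\pi)$. By (7), this happens for at most $96\pi^2e/t^2\le31^2e/t^2$ scales. ∎

### 7.3. The periodic range

Suppose $N\ge11h$, and use the notation of (1) and Definition 2.3. Call $k$ a *middle scale* if $5h\le k\le N-5h$.

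**Lemma 7.3.** *There is a $p$-periodic sequence $(\kappa_k)$ with $0\le\kappa_k\le32eh$ such that, at every middle scale,*
$$\theta_k=\frac{\sqrt{\kappa_k}}m+O\!\left(\frac{h\sqrt{eh}}{m^2}\right).$$
*The mean $\lambda$ of $\sqrt{\kappa_k}$ over a period satisfies $\sqrt{\kappa/2}\le\lambda\le\sqrt\kappa$, and $\lambda\ge1$ if $\kappa\ne0$.*

*Proof.* **Classifying the windows.** Number the letters of $S$ so that $Y$ occupies positions $y_1,\dots,y_2$, and do the same for $T$ and $Y'$. At a middle scale no window meets both flanks. Every window agrees with $z$ at the offsets $2h+1,\dots,k-2h$, and there are at least $p$ of these. Hence equal windows of $S$, $T$ or $z$ start at congruent positions modulo $p$, and they disagree with $z$ at the same offsets.

By maximality of the cores, a window with exactly $j\ge1$ letters in a left flank has its last disagreement at offset $j\le2h$. A window with exactly $j\ge1$ letters in a right flank has its first disagreement at offset $k-j+1>3h$. So within each string, the windows that meet a flank are pairwise distinct and do not occur in $z$.

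The window of $S$ with $j$ letters in $P_i$ occurs in $T$ exactly when $j\le c_i$. It follows that, outside the $k$-grams of $z$, the vector
$$\Delta_k=[S]_k-[T]_k$$
has exactly $f$ nonzero entries, each equal to $\pm1$.

**The sequence $\kappa_k$.** Identify the $p$ distinct $k$-grams of $z$ with $\mathbb Z/p$ by starting position, and let $\mathbf 1$ be their indicator vector. On these coordinates $[S]_k$ counts the residues in $[y_1,y_2-k+1]$, and $[T]_k$ counts those in $[y_1',y_2'-k+1]$. Up to a multiple of $\mathbf 1$, their difference is the indicator of the arc $[y_1,y_1+\delta_1)$ minus the indicator of the arc $(y_2-k+1,\;y_2-k+1+\delta_2]$.

Let $u$ and $v_k$ be the projections of these two indicators orthogonally to $\mathbf 1$, and define
$$\kappa_k=p\cdot\operatorname{dist}(\Delta_k,\mathbb R\mathbf 1)^2=pf+p\,\|u-v_k\|^2.$$
The last expression is $p$-periodic in $k$. We have $p\|u\|^2=\delta_1(p-\delta_1)$ and $p\|v_k\|^2=\delta_2(p-\delta_2)$, and the $v_k$ sum to zero over a period. So $\kappa_k$ has mean $\kappa$, and $\kappa_k\le2\kappa$.

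Jensen's inequality gives $\lambda\le\sqrt\kappa$. Averaging $\kappa_k\le\sqrt{2\kappa}\sqrt{\kappa_k}$ gives $\lambda\ge\sqrt{\kappa/2}$. In particular $\lambda\ge1$ if $\kappa\ge2$. If $\kappa=1$, then one of $\delta_1,\delta_2$ is zero, so $\kappa_k$ is constant and $\lambda=1$.

**The size of $\Delta_k$.** The windows inside a longest common substring cancel in $\Delta_k$. The others form four groups of at most $e$ consecutive windows. Within a group, each $k$-gram occurs at most $\lceil e/p\rceil\le2h/p$ times. Hence
$$\|\Delta_k\|\le4\sqrt{2eh/p}.$$
This gives $\kappa_k\le32eh$ at all middle scales, and these cover a full period.

**The angle.** Each core contains between $m-2h$ and $m$ windows. So each periodic coordinate of $[S]_k$ or $[T]_k$ is within $3h/p$ of $m/p$. Each vector has at most $2h$ other nonzero entries, all equal to $1$. Both vectors therefore lie within $\sqrt{11}\,h/\sqrt p$ of $(m/p)\mathbf 1$, which has norm $m/\sqrt p$.

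Since $m>5h$, it follows that
$$\frac1{\|[T]_k\|}=\frac{\sqrt p}{m}\,(1+O(h/m)),$$
and that $[S]_k$ makes an angle $O(h/m)$ with $\mathbf 1$. Consequently
$$\sin\theta_k=\frac{\operatorname{dist}(\Delta_k,\mathbb R[S]_k)}{\|[T]_k\|}=\frac{\sqrt{\kappa_k/p}+O(\|\Delta_k\|\,h/m)}{\|[T]_k\|}=\frac{\sqrt{\kappa_k}}m+O\!\left(\frac{h\sqrt{eh}}{m^2}\right).$$
Finally, $\theta_k-\sin\theta_k=O(\sin^3\theta_k)=O((eh)^{3/2}/m^3)$. This is absorbed by the error term because $e\le m$. ∎

**Corollary 7.4.** *If $N\ge11h$ and $M$ is an integer with $5h<M\le N-5h+1$, then*
$$\sum_{k=5h}^{N+1-M}\theta_k=\lambda\ln(N/M)+O\big(h\sqrt{eh}/M\big).$$

*Proof.* We sum Lemma 7.3 over $M\le m\le N-5h+1$. The partial sums of $\sqrt{\kappa_k}-\lambda$ are $O(p\sqrt{eh})$. By summation by parts, replacing $\sqrt{\kappa_k}$ with $\lambda$ costs $O(h\sqrt{eh}/M)$. It remains to use $\sum1/m=\ln(N/M)+O(h/M)$ and $\lambda=O(\sqrt{eh})$. ∎

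### 7.4. The formula and the stutter threshold

*Proof of Theorem 2.4.* The bound $d_1\ge\frac12\sqrt{eh}$ follows from Lemma 7.1.

If $N<11h$, take $\lambda=0$. Lemma 7.2 gives $d_1\le62\sqrt{eN}=O(\sqrt{eh})$.

If $N\ge11h$, take $\lambda$ from Lemma 7.3. By Corollary 7.4 with $M=5h+1$, the middle scales contribute $\lambda\ln(N/h)+O(\sqrt{eh})$. There are fewer than $10h$ other scales, and by Lemma 7.2 they contribute $O(\sqrt{eh})$.

In both cases $d_1=\lambda\ln(N/h)+O(\sqrt{eh})$. Since $\sqrt{eh}\le2d_1$, this also gives $\lambda\ln(N/h)=O(d_1)$. The two-sided estimate follows because $\lambda\asymp\sqrt\kappa$. ∎

*Proof of Theorem 2.6.* (1) Let $S=U_1Q^iU_2$ and $T=U_1Q^jU_2$. The string $Q^j$ has length $N-w$, occurs in $T$, and occurs twice in $S$. So $e\le h\le w$. If $N<11w$, then $d_1\le\pi N/2=O(w)$.

Otherwise $Q^i$ overlaps the core $Y$ in at least $N-3w\ge p+|Q|$ letters. By Fine–Wilf and primitivity, $p$ divides $|Q|$ and $Q^i$ has period $p$. Hence $Q^i$ lies in $Y$. In the same way, $Q^j$ lies in $Y'$. The two cores extend these blocks by the same suffix of $U_1$ and the same prefix of $U_2$. Thus $\delta_1=\delta_2=f=0$, and Theorem 2.4 gives $d_1=O(\sqrt{eh})=O(w)$.

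(2) If $N<11h^2$, then $d_1\ge\frac12\sqrt h\ge\frac12(N/11)^{1/4}\ge\ln N-C$ for a suitable $C$. So we may assume $N\ge11h^2$.

Suppose $\kappa\ne0$, so that $\lambda\ge1$. Apply Corollary 7.4 with $M=6h^2$, for which the error is $O(1)$. Its scales are disjoint from those of Lemma 7.1, so
$$d_1\ge\ln\frac N{6h^2}+\frac12\sqrt h-O(1)\ge\ln N-C$$
for a suitable $C$, because $\frac12\sqrt h-2\ln h$ is bounded below. The hypothesis therefore forces $\kappa=0$.

Then $\delta_1=\delta_2=0$, $P_1=P_1'$ and $P_2=P_2'$. Let $Q$ consist of the first $p$ letters of $Y$. We can write $Y=Q^iQ'$ and $Y'=Q^jQ'$ with $|Q'|<p$ and $i>j\ge1$. So $S,T$ form a stutter pair with $U_1=P_1$ and $U_2=Q'P_2$. Its size is
$$N-|Y'|+|Q'|\le3h\le12\,d_1(S,T)^2,$$
where the last step uses Lemma 7.1. ∎
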